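# Universal Phase Diagrams for Heteroskedastic Submatrix Detection and Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In heteroskedastic submatrix detection, entry $(i,j)$ of an $n\times n$ matrix is drawn from $\mathcal P_{ij}$ if it lies in a hidden $k\times k$ principal minor, and from $\mathcal Q_{ij}$ otherwise. Brennan, Bresler and Huleihel defined this problem and determined its phase diagram when all the pairs $(\mathcal P_{ij},\mathcal Q_{ij})$ coincide. We determine it for every arrangement of pairs, assuming only that the likelihood ratios are bounded above with high probability.

The answer depends on two explicit functionals of the matrix of squared Hellinger distances. The first, $\kappa$, is computed from its trace, row sums and total weight after a few rows are deleted. The second, $\alpha$, is its maximum subgraph density. Up to factors $n^{o(1)}$, the statistical threshold is $k=n/\max(\kappa,\alpha)$. Under the planted clique conjecture at all constant densities, the polynomial time threshold is $k=n/\kappa$.

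We also determine which indices can be recovered. They form the greatest fixed point of a bootstrap percolation rule. The least fixed point can be recovered in polynomial time, and low-degree estimators fail outside it.

## 1 Introduction

Submatrix detection is usually studied with equally informative entries, as in Gaussian biclustering and planted dense subgraph. Reductions from planted clique locate the computational thresholds of both problems [MW15, HWX15, BBH18]. Brennan, Bresler and Huleihel [BBH19] showed that these thresholds are universal: over a large class of pairs $(\mathcal P,\mathcal Q)$, only the divergence between the two laws matters.

Their paper also defines a heteroskedastic problem, with a different pair at each entry. This models unequal noise levels, missing entries and inhomogeneous random graphs. They give sufficient conditions for its hardness, but no matching algorithms or statistical bounds. For $k\ge\sqrt n$, their condition requires *every* block of some growing size to have bounded log-likelihood ratio. It therefore says nothing about, for example, a planted clique of that size observed on a band around the diagonal. This suggests the following question.

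**Question 1.1.** *Does universality survive when the divergence is an arbitrary matrix rather than a number? If so, which features of this matrix determine the statistical and computational barriers?*

We answer this question for every such matrix, which we call the *profile*. For polynomial time detection, the geometry of the profile is almost irrelevant. A band, an expander and a disjoint union of blocks have the same threshold if they have the same degree. Uneven row sums do matter, and they create an easy phase that has no homoskedastic counterpart. For recovery, the geometry can be decisive.

Several earlier works treat inhomogeneous observations. Bogerd, Castro, van der Hofstad and Verzelen [BCHV21] obtain minimax detection limits for small communities in inhomogeneous random graphs, without computational constraints. For spiked matrices with a fixed prior, block variance profiles are analyzed in [GKKZ25], and De and Kunisky [DK25] prove low-degree bounds for general profiles and centered priors. In [EH25, YZZ25, OJBH26], the noise is homogeneous and an inhomogeneous pattern moves with the hidden set. Total weight, degree and subgraph density also arise in that line of work.

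The closest work concerns planted clique seen through a mask. Mardia, Asi and Chandrasekher [MAC20] give a subsampled degree test, and reductions for certain structured masks. Mardia, Verchand and Wein [MVW24] find how many entries the best mask needs for low-degree tests, and ask for reductions that handle arbitrary masks. Our result gives the threshold of each individual profile, with arbitrary weights, by reduction from planted clique.

### 1.1 Contributions to Techniques

Our reduction follows the architecture of [BBH19], including its planted diagonals and multivariate rejection kernels. Discarding a few heavy rows is a step from [MVW24]. We add three ingredients.

- **Random lifting as load balancing.** Once heavy rows are discarded, a random partition leaves bounded information in every block, all the way up to the algorithmic threshold. One bit of planted clique can then generate each block.
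- **A tree expansion on a typical planted set.** Below the search threshold, the profile restricted to the planted set has small degeneracy. This reduces the second moment to a sum over trees.
- **Peeling in boundedly many rounds.** The unrecoverable indices split into $O(1)$ layers, and a bound on posterior probabilities passes from each layer to the next.

### 1.2 Outline of the Paper

Sections 2 and 3 give the model and the results, and Section 4 collects probabilistic tools. Section 5 presents the reduction. Sections 6 and 7 establish the computational and statistical barriers for detection. Section 8 treats recovery, Section 9 discusses our distributional assumption, and Section 10 lists open problems.

### 1.3 Notation

Put $\rho=k/n$. For a nonnegative matrix $D=(d_{ij})$, let $u_{ij}=d_{ij}+d_{ji}$ for $i\ne j$, and $u_{ii}=0$. For $T\subseteq[n]$, write
$$d(T)=\sum_{i,j\in T}d_{ij},\qquad r_i(T)=\sum_{j\in T}u_{ij},\qquad r_i=r_i([n]).$$
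For a set of entries $F$, write $d[F]=\sum_{e\in F}d_e$ and $d^F=\prod_{e\in F}d_e$, and likewise for other arrays. We abbreviate "with probability $1-o(1)$" to w.h.p., and take $n$ large throughout.

## 2 Heteroskedastic Submatrix Problems and a Condition for Universality

Fix pairs $\mathcal P_{ij}\ll\mathcal Q_{ij}$, depending on $n$, with likelihood ratios $L_{ij}$.

**Definition 2.1** ([BBH19, Definition 7.1]). In the problem HSSD we observe an $n\times n$ matrix $M$. Under $H_0$, its entries are independent with $M_{ij}\sim\mathcal Q_{ij}$. Under $H_1$, a uniform $k$-subset $S\subseteq[n]$ is drawn first. The entries are then independent, with law $\mathcal P_{ij}$ on $S\times S$ and $\mathcal Q_{ij}$ elsewhere.

A test *solves* HSSD if its Type I+II error tends to zero, and is *powerless* if this error tends to one.

As in [BBH19], algorithms are sequences indexed by $n$. They use exact arithmetic, and can sample $\mathcal Q_{ij}$ and evaluate $L_{ij}$ in polynomial time. The pairs are known, so algorithms may use polynomially many precomputed numbers, such as the divergences.

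**Definition 2.2** (Tame Families). For a constant $B>1$, the family is *$B$-tame* if $\sum_{i,j}\mathcal P_{ij}[L_{ij}>B]=o(1)$. Its *profile* $D$ has entries $d_{ij}=\mathbb E_{\mathcal Q_{ij}}(\sqrt{L_{ij}}-1)^2$.

**Definition 2.3** (Indices of a Profile). Let
$$\kappa=\min_{U\subseteq[n]}\max\Big\{1,\ |U|,\ (\operatorname{tr}D)^{1/2},\ \max_{i\notin U}r_i^{1/2},\ d(U^c)^{1/4}\Big\},\qquad 
\alpha=\max\Big\{1,\ \max_{T\ne\emptyset}\frac{d(T)}{|T|}\Big\}.$$

## 3 Summary of Results

Let $\mathcal G(m,K,q)$ denote the Erdős–Rényi graph $\mathcal G(m,q)$ with a clique planted on $K$ uniformly chosen vertices. We use the same form of the hardness assumption as [BBH19].

**Conjecture 3.1** (PC at Density $q$). *If $\limsup\log_mK<1/2$, every randomized polynomial time test between $\mathcal G(m,q)$ and $\mathcal G(m,K,q)$ is powerless.*

**Theorem 3.1** (Detection Phase Diagram). *Fix $B>1$ and $\epsilon\in(0,1)$. There are positive constants $C=C(B)$, $c=c(B,\epsilon)$ and $C_\epsilon$, the last depending only on $\epsilon$, such that every $B$-tame family satisfies the following.*

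1. *(Polynomial time) If $k\ge Cn\sqrt{\log n}/\kappa$, then HSSD can be solved in polynomial time.*
2. *(PC-hard) If $k\le n^{1-\epsilon}/\kappa$ and the PC conjecture holds at some constant density $q\le B^{-C_\epsilon}$, then every polynomial time test is powerless.*
3. *(Possible) If $k\ge Cn\log n/\alpha$, then HSSD can be solved.*
4. *(Impossible) If $k\le n^{1-\epsilon}/\kappa$ and $k\le cn\log n/\alpha$, then every test is powerless.*

Planted clique at density $q$ is itself a tame family with $\kappa\asymp\sqrt n$. Hardness below $n^{1-\epsilon}/\kappa$, for all tame families and all $\epsilon$, is therefore *equivalent* to the PC conjecture at all constant densities.

### 3.1 Examples and Consequences

The table gives the indices up to constants. In its last three rows, the nonzero entries of $D$ have constant order.

| Profile | $\kappa$ | $\alpha$ | Hard phase exists when |
|---|---|---|---|
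| all entries equal to $d\ge 1/n$ | $(n^2d)^{1/4}$ | $nd$ | $d\gg n^{-2/3}$ |
| any $b$-regular graph | $(nb)^{1/4}$ | $b$ | $b\gg n^{1/3}$ |
| $s$ full rows | $\min(s,\sqrt n)$ | $s$ | $s\gg\sqrt n$ |
| one $b\times b$ principal block | $\sqrt b$ | $b$ | $b\gg1$ |

Here $\gg$ means larger by a power of $n$. The first row is the diagram of [BBH19]. In the third row, when $n^{1/3}\ll s\ll n$, the optimal polynomial time test examines individual rows. It succeeds well below the threshold suggested by the total weight.

Every profile has $\alpha=O(\kappa^2)$, since $d(T)\le4|U||T|+(\kappa^2+2)|T|$ for the optimal $U$. Hence the two thresholds always satisfy $k_{\rm comp}\le n^{o(1)}\sqrt{n\,k_{\rm stat}}$. Planted clique attains this bound.

For Gaussian noise, we can drop all restrictions on the profile at a logarithmic cost in signal strength. Let $\mu_{ij}$ be arbitrary reals. Put $D=(\min(\mu_{ij}^2,1))$ and $\mathcal H=\{(i,j):|\mu_{ij}|>1\}$. Let $\omega$ be the least $x\ge1$ such that some set of at most $x$ indices meets every diagonal entry of $\mathcal H$ and all but at most $x^2$ of its other entries. Set $\kappa^*=\max(\kappa,\omega)$.

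**Corollary 3.2** (Arbitrary Gaussian Profiles). *Let $\mathcal P_{ij}=\mathcal N(\sigma\mu_{ij},1)$ and $\mathcal Q_{ij}=\mathcal N(0,1)$.*

- *For $\sigma=\log n$, HSSD can be solved in polynomial time if $k\ge n^{1+\epsilon}/\kappa^*$, and can be solved if $k\ge n^{1+\epsilon}/\alpha$.*
- *For $\sigma=1/\log n$ and $k\le n^{1-\epsilon}/\kappa^*$, polynomial time tests are powerless under the PC conjecture at density $1/2$. If also $k\le n^{1-\epsilon}/\alpha$, all tests are powerless.*

### 3.2 Recovery and Bootstrap Percolation

For recovery, we let the indicators $\xi_i=\mathbf 1\{i\in S\}$ be i.i.d. $\mathrm{Bern}(\rho)$, so that no label is determined by the others. We assume $1/B\le L_{ij}\le B$ and take $d_{ij}=\chi^2(\mathcal P_{ij}\|\mathcal Q_{ij})$, which is within a constant factor of the Hellinger profile.

For $x\ge1$, define the monotone map
$$\Phi_x(R)=\{i:\ r_i\ge x^2\ \text{ or }\ r_i(R)\ge x\}.$$
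Let $R^-(x)\subseteq R^+(x)$ be its least and greatest fixed points. They are reached by iterating from $\emptyset$ and from $[n]$, respectively. A function of $M$ has *degree at most $t$* if it is a sum of square-integrable functions of at most $t$ entries each.

**Theorem 3.3** (Recovery Phase Diagram). *Let $1/n\le\rho\le n^{-\epsilon}$. Put $\bar x=C\log n/\rho$ for a large constant $C=C(B)$, and $\underline x=n^{-\epsilon}/\rho$.*

1. *The set $S\cap R^-(\bar x)$ can be found exactly w.h.p. in polynomial time.*
2. *The set $S\cap R^+(\bar x)$ can be found exactly w.h.p.*
3. *W.h.p., $\mathbb P[v\in S\mid M]=O(\rho)$ simultaneously for all $v\notin R^+(\underline x)$.*
4. *If $v\notin R^-(\underline x)$, every $f$ of degree at most $(\log n)^{3/2}$ has $\mathbb E(f(M)-\xi_v)^2\ge(1-o(1))\rho$. This is asymptotically the error of $f=0$.*

Part 4 is an unconditional bound for a restricted class of estimators. It is not a reduction from planted clique.

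For example, suppose $\rho^{-1}\ll b\ll\rho^{-2}\ll s\ll n$. On a band of width $b$, we have $R^+=[n]$ and $R^-=\emptyset$. Filling in one $s\times s$ corner makes $R^-=[n]$, because recovery spreads along the band. If the band is replaced by disjoint $b\times b$ blocks, recovery stops at the blocks that meet the corner. The spreading mechanism is familiar from spatial coupling [KRU11, BDM+16]. Theorem 3.3 shows that, at this precision, low-degree estimators can do nothing beyond it.

## 4 Normalization and Tail Bounds

Call a family *normalized* if $L_{ij}\le B$ everywhere. For such a family, we redefine $d_{ij}=\chi^2(\mathcal P_{ij}\|\mathcal Q_{ij})$, which is at most $B$.

**Lemma 4.1.** *It suffices to prove Theorem 3.1 for normalized families.*

*Proof.* At each entry, let $\eta=\mathbb E_{\mathcal Q}(L-B)_+$ and $\tilde L=\min(L,B)+\eta$. Tameness gives $\sum\eta_{ij}=o(1)$. Thus $\tilde L$ is a likelihood ratio bounded by $B^2$, and $\mathbb E_{\mathcal Q}|L-\tilde L|\le2\eta$. Replacing each $L$ by $\tilde L$ moves $H_1$ by $o(1)$ in total variation.

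By the triangle inequality, the two Hellinger profiles satisfy $d\le2\tilde d+4\eta$ and $\tilde d\le2d+4\eta$. Also $\tilde d\le\mathbb E_{\mathcal Q}(\tilde L-1)^2\le4B^2\tilde d$. Since $\kappa,\alpha\ge1$, both indices change by at most constant factors. These are absorbed by adjusting the constants and halving $\epsilon$. ∎

Families are normalized from here through Section 8.

We use the following standard Chernoff bounds, which hold both for uniform subsets of a fixed size and for i.i.d. subsets [Hoe63]. If $Z=\sum_{i\in S}z_i$ with $z_i\in[0,b]$, then
$$\mathbb P[Z\ge t]\le(e\,\mathbb EZ/t)^{t/b},\qquad \mathbb P[Z\le\mathbb EZ/2]\le e^{-\mathbb EZ/(8b)}.\tag{1}$$
They apply to $Z=r_i(S\cap T)$ with $b=2B$.

Let $Y_e=L_e(M_e)-1$. Given $S$, the sum $Y[F]$ has mean $d[F\cap S^2]$ and variance at most $B\,d[F]$. Under $H_0$, take $S=\emptyset$. Bernstein's inequality gives
$$\mathbb P\big[\,|Y[F]-d[F\cap S^2]|\ge t\ \big|\ S\big]\le2\exp\Big(-\frac{t^2}{2B(d[F]+t)}\Big).\tag{2}$$
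The same bound holds if some of the centered terms are negated.

The next lemma bounds a likelihood ratio made of a few strong observations and many weak ones.

**Lemma 4.2.** *Let $\mathbf P,\mathbf Q$ be laws of a sequence $(Z_0,Z_1,\dots,Z_m)$ that agree on $Z_0$. Suppose the conditional likelihood ratio $L_s$ of $Z_s$ given the past is at most $B$. Put $c_s=\mathbb E_{\mathbf Q}[(L_s-1)^2\mid Z_{<s}]$ and $\Lambda=\prod_sL_s$. For fixed $\gamma,A,C>0$,*
$$\mathbf P\Big[\Lambda>B^{C+2A/\gamma}\ \text{ and }\ \sum_s\min(1,n^\gamma c_s)\le C\Big]\le2n^{-A}.$$

*Proof.* Let $\lambda=\frac\gamma2\log_Bn$. On $[0,B]$, Taylor's theorem gives $y^{\lambda+1}\le1+(\lambda+1)(y-1)+\lambda^2B^\lambda(y-1)^2$. Hence
$$\mathbb E_{\mathbf P}[L_s^\lambda\mid Z_{<s}]\le\exp(\lambda^2n^{\gamma/2}c_s).$$
Call $s$ weak if $c_s<n^{-\gamma}$. This is determined by the past, so $\prod_{s\text{ weak}}L_s^\lambda\exp(-\lambda^2n^{\gamma/2}c_s)$ has $\mathbf P$-expectation at most one.

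On the event in the statement, at most $C$ steps are not weak, and the weak steps have $\sum c_s\le Cn^{-\gamma}$. The product is then at least $B^{2A\lambda/\gamma}/2=n^A/2$. Apply Markov's inequality. ∎

## 5 Average-Case Reduction to Heteroskedastic Submatrix Detection

Assume $\rho\kappa\le n^{-\epsilon}$, and let $U$ attain the minimum defining $\kappa$. Replace $\mathcal P_{ij}$ by $\mathcal Q_{ij}$ whenever $i\in U$ or $j\in U$. This moves $H_1$ by at most $\mathbb P[S\cap U\ne\emptyset]\le n^{-\epsilon}$ in total variation. The resulting *trimmed* family satisfies
$$\operatorname{tr}D\le\kappa^2,\qquad\max_ir_i\le\kappa^2,\qquad d([n])\le\kappa^4.\tag{3}$$
Let $\mathcal M_s$ be its planted law with $|S|=s$, so that $\mathcal M_0$ is the null law.

Put $t=\lceil8/\epsilon\rceil$ and $C_0=4t^2+1$. Fix constants $0<p\le B^{-C_0-12/\epsilon}$ and $\zeta\in[0,1/2]$. Set
$$\ell=\lceil n^\epsilon k^2/n\rceil,\quad K=\lfloor k/\ell\rfloor,\quad h=k-K\ell,\quad N=\lfloor n/(2\ell)\rfloor,\quad m=\lfloor pN/2\rfloor.$$
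Since $\rho\le n^{-\epsilon}$, we have $K\ge1$, $N\ge\lfloor n^\epsilon/4\rfloor$ and $K^2\le4n^{-\epsilon}N$. Thus $n=\mathrm{poly}(m)$, and $(m,K)$ lies in the range of Conjecture 3.1.

> **Algorithm To-Profile**
>
> *Input:* a graph on $m$ vertices.
>
> 1. Convert the graph to $X\in\{0,1\}^{N\times N}$ using Lemma 5.2.
> 2. Independently give each $a\in[N]$ size $\ell+h$ with probability $\zeta/K$, and size $\ell$ otherwise. Draw uniformly random disjoint sets $V_1,\dots,V_N\subseteq[n]$ of these sizes.
> 3. Generate each block $V_a\times V_b$ from the bit $X_{ab}$ using Lemma 5.3, with targets $\bigotimes\mathcal P_{ij}$ and $\bigotimes\mathcal Q_{ij}$ over the block.
> 4. Draw every remaining entry from $\mathcal Q_{ij}$.

The sets in Step 2 fit because $h<\ell$. The parameter $\zeta$ serves only to handle values of $k$ that are not divisible by $\ell$.

**Theorem 5.1** (Reduction). *To-Profile runs in polynomial time. Up to $o(1)$ in total variation, it maps $\mathcal G(m,p^2)$ to $\mathcal M_0$, and maps $\mathcal G(m,K,p^2)$ to the mixture of the laws $\mathcal M_{K\ell+Jh}$ over $J\sim\mathrm{Bin}(K,\zeta/K)$.*

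### 5.1 Planting Diagonals and Rejection Kernels

The next two lemmas are versions of constructions in Sections 5 and 6 of [BBH19]. We include proofs of the forms we need.

**Lemma 5.2.** *There is a polynomial time map with the following guarantees, up to $o(1)$ in total variation. It sends $\mathcal G(m,p^2)$ to $\mathrm{Bern}(p)^{\otimes N\times N}$. It sends $\mathcal G(m,K,p^2)$ to the same matrix with $I\times I$ set to one, for a uniform $K$-subset $I$.*

*Proof.* Draw the diagonal $y\sim\mathrm{Bern}(p)^{\otimes N}$, which w.h.p. has at least $m$ ones. Inject the vertices uniformly into its support. For an edge, set the two corresponding entries to $(1,1)$. For a non-edge, draw them from $\mathrm{Bern}(p)^{\otimes2}$ conditioned to differ from $(1,1)$. Fill the remaining entries with $\mathrm{Bern}(p)$ bits. The null claim is immediate.

In the planted case, given $y$, the set $I$ is uniform in the support of $y$. Given $(y,I)$, the off-diagonal entries have the required law. The target distribution has the same description, except that $y$ has density $\binom{|y|}K/\big(\binom NKp^K\big)$ relative to $\mathrm{Bern}(p)^{\otimes N}$. For independent uniform $I,I'$, the second moment of this density is
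$$\mathbb E\,p^{-|I\cap I'|}\le\big(1+K/(pN)\big)^K=1+o(1).\qquad∎$$

**Lemma 5.3.** *Let $\Lambda=d\mathbf P/d\mathbf Q$, and suppose $\eta=\mathbf P[\Lambda>1/p]\le1/2$. Using at most $n$ samples from $\mathbf Q$, a single kernel maps the bit $1$ to $\mathbf P$ and maps $\mathrm{Bern}(p)$ to $\mathbf Q$, each within $2\eta+e^{-\Omega(n)}$ in total variation.*

*Proof.* Draw samples from $\mathbf Q$, rejecting those outside $G=\{\Lambda\le1/p\}$. Accept a sample in $G$ with probability $p\Lambda$ on input $1$, and with probability $1-p\Lambda$ on input $0$.

We have $\mathbf Q(G^c)\le p\eta$. The acceptance probabilities are therefore $a_1=p(1-\eta)$ and $a_0=\mathbf Q(G)-a_1\ge1-p$. All $n$ rounds fail with probability $e^{-\Omega(n)}$.

On input $1$, an accepted sample has law $\mathbf P(\cdot\mid G)$. Mixing the two accepted laws, with weight $a_1/\mathbf Q(G)\in[p-p\eta,p]$ on input $1$, gives exactly $\mathbf Q(\cdot\mid G)$. Both claims follow. ∎

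### 5.2 Loads of Random Blocks

The following moment argument is in the spirit of concentration bounds for polynomials with small expectation [Vu00].

**Lemma 5.4.** *Let $w\in[0,1]^{n\times n}$, and let $V$ be a uniform subset of a given size at most $\theta n$. Suppose that $\theta\operatorname{tr}w$, $\ \theta\max_i\sum_{j\ne i}(w_{ij}+w_{ji})$ and $\theta^2w([n])$ are all at most $\delta$. Then*
$$\mathbb P[w(V)\ge4t^2+1]\le((2t+2)\delta)^t.$$

*Proof.* Consider sequences $e_1,\dots,e_t\in V\times V$ in which each entry has an index that appears in no earlier entry. Let $Z$ be the sum of $w_{e_1}\cdots w_{e_t}$ over these sequences. At each step, at most $4t^2$ entries are forbidden. So $Z\ge1$ whenever $w(V)\ge4t^2+1$.

Any $j$ given indices all lie in $V$ with probability at most $\theta^j$. In $\mathbb EZ$, we may therefore charge a factor $\theta$ to each new index. Given the earlier entries, the next entry is a new diagonal entry, or joins an old index to a new one, or has two new indices. These cases contribute at most $\delta$, $2t\delta$ and $\delta$. Hence $\mathbb EZ\le((2t+2)\delta)^t$, and Markov's inequality applies. ∎

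### 5.3 Proof of Theorem 5.1

Let $w_{ij}=\min(1,n^{\epsilon/2}d_{ij})$. We claim that w.h.p. $w(V_a\cup V_b)\le C_0$ for all $a,b$.

If $\ell=1$, then $h=0$ and the claim is trivial. Otherwise $|V_a\cup V_b|\le4\ell\le\theta n$ with $\theta=8n^\epsilon\rho^2$, and $\theta\kappa^2\le8n^{-\epsilon}$. By (3), Lemma 5.4 applies with $\delta=8n^{-\epsilon/2}$, conditionally on the sizes. Each pair $(a,b)$ fails with probability $O(n^{-4})$, which proves the claim.

Fix sets $V_a$ satisfying the claim. Apply Lemma 4.2 to each block with $\gamma=\epsilon/2$ and $A=3$. It shows that $\eta\le2n^{-3}$ in Lemma 5.3, so the kernel errors sum to $O(1/n)$ over all blocks.

By Lemma 5.2, we may take $X$ to have its ideal law. In the null case its bits are independent $\mathrm{Bern}(p)$, so the output is within $o(1)$ of $\mathcal M_0$.

In the planted case, condition also on $I$. The output is then within $o(1)$ of the law planted on $S=\bigcup_{a\in I}V_a$. Now remove the conditioning. We have $|S|=K\ell+Jh$, where $J$ counts the enlarged sets indexed by $I$. By symmetry, $S$ is uniform given its size. ∎

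## 6 Computational Barriers in Heteroskedastic Submatrix Detection

### 6.1 Lower Bounds from the Reduction

*Proof of Theorem 3.1(2).* Take $p=\sqrt q$, which is admissible in Section 5 when $C_\epsilon$ is large. Fix a polynomial time test. Let $g(s)$ be its probability of declaring $H_1$ under $\mathcal M_s$, minus that probability under $\mathcal M_0$.

Theorem 5.1 and the PC conjecture give $\mathbb E\,g(K\ell+Jh)=o(1)$ for each fixed $\zeta$. Otherwise, a subsequence with distinct values of $m$ would contradict the conjecture.

Taking $\zeta=0$ gives $g(K\ell)=o(1)$. For $\zeta>0$, we have $\mathbb P[J=1]\ge\zeta/2$ and $\mathbb P[J\ge2]\le\zeta^2/2$. Since $K\ell+h=k$, it follows that $|g(k)|\le\zeta+o(1)$. As $\zeta$ is arbitrary, $g(k)\to0$. ∎

### 6.2 Polynomial Time Test Statistics

*Proof of Theorem 3.1(1).* Let $x=\kappa/2$, so that $\rho x\ge\frac C2\sqrt{\log n}$. Let $U=\{i:r_i>x^2\}$. Since $1\le x<\kappa$, one of the following three cases holds.

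**Trace test: $\operatorname{tr}D>x^2$.** The statistic $\sum_iY_{ii}$ has mean $0$ under $H_0$ and mean $\rho\operatorname{tr}D$ under $H_1$. Its variance is at most $2B\operatorname{tr}D$ under both. Since $\rho^2\operatorname{tr}D\to\infty$, Chebyshev's inequality separates the hypotheses.

**Row test: $|U|>x$.** Declare $H_1$ if some $i\in U$ has
$$\sum_{j\ne i}(Y_{ij}+Y_{ji})\ge\rho r_i/4.$$
By (2), each of these sums is within $\rho r_i/4$ of its conditional mean, except with probability $2e^{-\rho^2r_i/(40B)}\le n^{-2}$. That mean is $r_i(S)$ if $i\in S$, and zero otherwise. By (1), w.h.p. $r_i(S)\ge\rho r_i/2$ for all $i\in U$. So w.h.p. the test classifies every $i\in U$ correctly. Under $H_1$, the set $S$ meets $U$ with probability at least $1-e^{-\rho x}$.

**Trimmed sum test: $\operatorname{tr}D\le x^2$ and $d(U^c)>x^4$.** Let $F$ consist of the off-diagonal entries of $U^c\times U^c$, and put $W=d[F]\ge x^4/2$. Under $H_0$, the statistic $Y[F]$ has mean zero and variance $W$. Under $H_1$, its mean is at least $\rho^2W/2$.

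For disjoint pairs of indices, the events that they lie in $S$ are negatively correlated. Therefore
$$\operatorname{Var}d[F\cap S^2]\le\rho^2\sum_{\substack{i<j\\ i,j\notin U}}u_{ij}^2+\rho^3\sum_{i\notin U}r_i(U^c)^2\le2B\rho^2W+2\rho^3x^2W.\tag{4}$$
The variance of $Y[F]$ under $H_1$ is thus at most $3BW+2\rho^3x^2W=o(\rho^4W^2)$. Chebyshev's inequality completes the proof. ∎

## 7 Statistical Limit of Heteroskedastic Submatrix Detection

### 7.1 Information-Theoretic Lower Bound

*Proof of Theorem 3.1(4).* Trim the family as in Section 5, so that (3) holds. Every nonempty $T$ contains an index with $r_i(T)\le2\alpha$. Removing such indices one at a time orders $[n]$ so that $r_i(\{j:j\succ i\})\le2\alpha$ for every $i$.

Put $\tau=\frac\epsilon8\log n$ and $\Delta=n^{-\epsilon/2}/\rho$. Call $S$ *good* if:

- (a) $r_i(\{j\in S:j\succ i\})\le\tau$ for all $i$;
- (b) $r_i(S)\le\Delta$ for all $i$;
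- (c) $\sum_{i\in S}r_i(S)\le n^{-\epsilon}/\rho^2$ and $\sum_{i\in S}d_{ii}\le n^{-\epsilon}/\rho$.

By (1), condition (a) fails at a given index with probability at most $(16ec/\epsilon)^{\tau/(2B)}$, which is at most $n^{-2}$ for small $c$. Condition (b) also holds w.h.p. by (1), since $\mathbb E\,r_i(S)\le n^{-3\epsilon/2}\Delta$ and $\Delta\ge n^{\epsilon/2}$. Condition (c) holds w.h.p. by Markov's inequality.

It therefore suffices to treat the planted law $\mathcal M'$ obtained by conditioning $S$ to be good. Let $V(F)$ be the set of indices that appear in $F$, and let $S'$ be a uniform $k$-subset. Then
$$1+\chi^2(\mathcal M'\|\mathcal M_0)\le(1+o(1))\max_{S\text{ good}}\mathbb E_{S'}\prod_{i,j\in S\cap S'}(1+d_{ij})\le(1+o(1))\max_{S\text{ good}}\sum_{F\subseteq S^2}\rho^{|V(F)|}d^F.$$
Split $F$ into connected components. The last sum is at most $e^\Sigma$, where $\Sigma$ is the same sum restricted to nonempty connected $F$. We show that $\Sigma=o(1)$, uniformly over good $S$.

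By (c), the sets $F$ with one index contribute at most $n^{-\epsilon}$.

A connected $F$ on a set $R$ of $s\ge2$ indices contains a spanning tree. By (a), $d(R)\le(\tau+B)s$. So summing over the entries outside the tree costs a factor of at most $\prod_{i,j\in R}(1+d_{ij})\le e^{(\tau+B)s}$.

There are at most $4^s$ rooted plane trees on $s$ vertices. For each of them, the sum of $\prod u_{ij}$ over its placements in $S$ is at most $n^{-\epsilon}\rho^{-2}\Delta^{s-2}$. This uses (c) for the first edge and (b) for each further vertex. With $z=4e^Bn^{\epsilon/8}$, we obtain
$$\Sigma\le n^{-\epsilon}+z^2n^{-\epsilon}\sum_{s\ge2}(zn^{-\epsilon/2})^{s-2}=o(1).\qquad∎$$

### 7.2 Search Test Statistic

*Proof of Theorem 3.1(3).* Declare $H_1$ if some nonempty $R$ satisfies
$$d(R)\ge24B|R|\log n\qquad\text{and}\qquad Y[R^2]\ge d(R)/2.$$
For a set satisfying the first condition, (2) bounds the probability of a deviation of $d(R)/2$ by $2e^{-d(R)/(12B)}\le2n^{-2|R|}$. A union bound shows that the Type I error is $o(1)$.

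Let $T$ attain $\alpha$. Removing an index cannot increase its density, so $r_i(T)\ge\alpha-B\ge\alpha/2$ for all $i\in T$. Also $|T|\ge\alpha/B$.

Since $\rho\alpha\ge C\log n$, (1) shows that w.h.p. $R=S\cap T$ is nonempty and $r_i(R)\ge\rho\alpha/4$ for all $i\in T$. Then $d(R)\ge\rho\alpha|R|/8\ge24B|R|\log n$. By (2), this $R$ also satisfies the second condition w.h.p. ∎

## 8 Statistical and Computational Barriers in Recovery

This section proves Theorem 3.3. Call $i$ *heavy* if $r_i\ge x^2$. Heavy indices belong to every fixed point of $\Phi_x$.

### 8.1 Recovery Algorithms

Here $x=\bar x$. The row test of Section 6.2 classifies all heavy indices correctly w.h.p.

*Proof of Part 1.* List the other indices of $R^-$ in the order in which iteration of $\Phi_x$ adds them. Each such $i$ has $r_i(R_i)\ge x$, where $R_i$ consists of the heavy indices and the earlier ones. By (1), w.h.p. $r_i(S\cap R_i)\ge\rho x/2$ for all these $i$.

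Let $F_i$ be the set of entries joining $i$ to $S\cap R_i$. By (2), comparing $Y[F_i]$ with $d[F_i]/2$ gives $\xi_i$, except with probability $2e^{-\rho x/(24B)}\le n^{-2}$. When all these comparisons are correct, the algorithm knows each $F_i$ by the time it reaches $i$. ∎

*Proof of Part 2.* Let $b=20B\log n$ and $T^*=S\cap R^+$. Among the sets $T\subseteq R^+$ that agree with $S$ on the heavy indices, maximize
$$\sum_{i\ne j\in T}(Y_{ij}-d_{ij}/2)-b|T|.$$
By (1), w.h.p. $r_i(T^*)\ge\rho x/2\ge16b$ for every non-heavy $i\in R^+$. Fix such an $S$.

Suppose $T$ omits $m_-$ indices of $T^*$ and adds $m_+$ others. Let $W$ be the total weight of the off-diagonal entries lost or gained. Then $W\ge8bm_-$. Lost entries are planted and gained entries are not. So the score of $T$ minus the score of $T^*$ is
$$Z-W/2-bm_++bm_-\ \le\ Z-W/4-b(m_++m_-),$$
where $Z$ is a centered signed sum over these entries.

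By (2), the right side is nonnegative with probability at most $2n^{-2(m_++m_-)}$. A union bound shows that w.h.p. $T^*$ is the unique maximizer. ∎

### 8.2 Information-Theoretic Lower Bound

*Proof of Part 3.* Let $x=\underline x$, $R=R^+(x)$ and $y=n^{\epsilon/2}x$.

**Layers.** Every nonempty $T\subseteq R^c$ contains an index with $r_i(R\cup T)<x$. Otherwise $R\cup T\subseteq\Phi_x(R\cup T)$, and iteration would produce a larger fixed point. Removing such indices one at a time gives $\sum_{i\in T}r_i(R\cup T)\le2x|T|$. Hence at most $2n^{-\epsilon/2}|T|$ indices of $T$ have $r_i(R\cup T)>y$.

Start with $T=R^c$, and repeatedly remove all indices with $r_i(R\cup T)\le y$ at once. This splits $R^c$ into $O(1/\epsilon)$ layers $T_1,T_2,\dots$. Writing $T_{<j}$ for the union of the earlier layers, we have
$$r_v<x^2\quad\text{and}\quad r_v([n]\setminus T_{<j})\le y\qquad\text{for }v\in T_j.\tag{5}$$

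**The inductive claim.** For $v\in T_j$, let $\mathcal F_v$ be generated by $M$ and the labels outside $T_{<j}\cup\{v\}$. We prove by induction on $j$ that for every $A$ there is a constant $C$ with
$$\mathbb P\big[\,\mathbb P[\xi_v=1\mid\mathcal F_v]>C\rho\,\big]\le n^{-A}\qquad\text{for all }v\in T_j.\tag{6}$$
By the tower property and Markov's inequality, (6) implies that every $\mathcal G\subseteq\mathcal F_v$ satisfies
$$\mathbb P\big[\,\mathbb P[\xi_v=1\mid\mathcal G]>(C+1)\rho\,\big]\le n^{-A}/\rho\le n^{1-A}.\tag{7}$$
Part 3 follows from (7) with $\mathcal G=\sigma(M)$ and $A=3$.

**The inductive step.** Fix $v\in T_j$. Let $\mathbf P$ and $\mathbf Q$ be the laws given $\xi_v=1$ and $\xi_v=0$. Let $Z_0$ consist of the labels outside $T_{<j}\cup\{v\}$ and the entries outside row and column $v$. It is independent of $\xi_v$.

Reveal the remaining entries $e_1,e_2,\dots$ in order, and let $w_s$ be the other index of $e_s$. In the notation of Lemma 4.2,
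$$L_s=1+\pi_sY_{e_s},\qquad c_s=\pi_s^2d_{e_s},\qquad\text{where }\pi_s=\mathbf P[\xi_{w_s}=1\mid Z_{<s}].$$
We bound $\sum_s\min(1,n^{\epsilon/4}c_s)$ in three parts.

- The diagonal entry contributes at most one.
- Suppose $w_s\in T_{<j}$. Then $(Z_{<s},\xi_v)$ is $\mathcal F_{w_s}$-measurable. Apply (7) with exponent $A+5$, and note that conditioning on $\xi_v=1$ costs a factor of at most $n$. All these $\pi_s$ are $O(\rho)$, except with $\mathbf P$-probability $2n^{-A-2}$. By (5), their total contribution is then $O(n^{\epsilon/4}\rho^2x^2)=o(1)$. This case is empty when $j=1$.
- For the other entries, $\pi_s=\xi_{w_s}$. Their contribution is a sum of independent terms in $[0,2]$, one per index. By (5), its mean is at most $n^{\epsilon/4}\rho y=n^{-\epsilon/4}$. By (1), it is at most a constant, except with probability $n^{-A-1}$.

Lemma 4.2 now gives a constant $C'>1$ with $\mathbf P[\Lambda>C']=O(n^{-A-1})$. Also $\mathbf Q[\Lambda>C']\le\mathbf P[\Lambda>C']$. The posterior odds of $\xi_v=1$ given $\mathcal F_v$ are $\rho\Lambda/(1-\rho)$, which proves (6). ∎

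### 8.3 Low-Degree Lower Bound

We adapt the cumulant bound of Schramm and Wein [SW22]. We write it as a dual certificate, in the spirit of [SW25].

*Proof of Part 4.* Let $x=\underline x$, $R=R^-(x)$ and $t=\lfloor(\log n)^{3/2}\rfloor$. For $e=(i,j)$, let $X_e=\xi_i\xi_j$. Put $\psi_e=Y_e$ if $X_e=0$, and $\psi_e=Y_e/L_e(M_e)$ if $X_e=1$.

Given $\xi$, the $\psi_e$ are independent and centered, with variances at most $Bd_e$. Moreover, $\mathbb E[\varphi(M_e)\psi_e\mid\xi]=\mathbb E_{\mathcal P_e}\varphi-\mathbb E_{\mathcal Q_e}\varphi$ for every integrable $\varphi$.

Let $\bar f(X)$ be the mean of $f$ under $\bigotimes_e(\mathcal Q_e+X_e(\mathcal P_e-\mathcal Q_e))$. This is a multilinear polynomial of degree at most $t$, and $\mathbb E[f\psi^F\mid\xi]=\partial_F\bar f(X)$.

Let $c_F$ be the joint cumulant of $\xi_v$ and $(X_e)_{e\in F}$, conditional on $\xi_R$. Define $g=\sum_{|F|\le t}c_F\psi^F$. For every set of entries $H$, the moment–cumulant formula reads
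$$\mathbb E[\xi_vX^H\mid\xi_R]=\sum_{F\subseteq H}c_F\,\mathbb E[X^{H\setminus F}\mid\xi_R].$$
Applying it to each monomial of $\bar f$ gives $\mathbb E[fg]=\mathbb E[f\xi_v]$. Consequently,
$$\mathbb E(f-\xi_v)^2\ge\rho-\mathbb Eg^2,\qquad\mathbb Eg^2\le\sum_{|F|\le t}B^{|F|}d^F\,\mathbb Ec_F^2.$$

Let $T=\{v\}\cup(V(F)\setminus R)$ and $T'=V(F)\cap R$. A joint cumulant vanishes if its variables split into two independent groups. So $c_F=0$ unless the entries of $F$ inside $T$ connect $T$, every entry of $F$ meets $T$, and $T'\subseteq S$. In that case, the partition formula for cumulants gives $|c_F|\le(|F|+1)^{|F|+1}\rho^{|T|}$. Hence
$$\mathbb Ec_F^2\le(t+1)^{2|F|+2}\rho^{2|T|+|T'|}.$$

Put $s=|T|+|T'|\le2t+1$. Each contributing $F$ contains a spanning tree rooted at $v$ in which the indices of $T'$ are leaves. Also $|F|\le\min(t,s^2)\le s\sqrt t$. There are at most $4^s$ tree shapes. The other entries can be chosen in at most $(s^2+1)^{s\sqrt t}$ ways, and each has weight at most $B$. Together with $B^{|F|}(t+1)^{2|F|+2}$, these factors are at most $z^s$, where $z=e^{O(\sqrt t\log t)}=n^{o(1)}$.

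Every parent $i$ in the tree lies outside $R$. Summing over the position of one of its children therefore gives at most $\rho^2r_i+\rho\,r_i(R)\le2n^{-\epsilon}$. We conclude that
$$\mathbb Eg^2\le\rho^2\sum_{s\ge1}z^s(2n^{-\epsilon})^{s-1}\le2z\rho^2=o(\rho).\qquad∎$$

## 9 The Class of Tame Families

### 9.1 Comparison with Earlier Universality Classes

The diagram of [BBH19] uses three classes, UC-A, UC-B and UC-C. Let $E_{\mathcal P}$ be the Chernoff exponent of $\log L$ under $\mathcal P$, and let $\mathrm{KL}=d_{\rm KL}(\mathcal P\|\mathcal Q)$. The class UC-A requires $E_{\mathcal P}(n^\epsilon\mathrm{KL})=\Omega(n^\epsilon\mathrm{KL}\log n)$ for each $\epsilon\in(0,1)$. The corresponding hardness result concerns pairs with $\mathrm{KL}\le n^{-\epsilon}$.

Such pairs are tame. Indeed, $E_{\mathcal P}$ is convex and vanishes at $\mathrm{KL}$, so $E_{\mathcal P}(b)=\Omega(b\log n)$ uniformly for $b\ge2$. A large constant $b$ then gives $\mathcal P[L>e^b]\le n^{-3}$. Thus, once the signal is measured in Hellinger distance, the conditions UC-B and UC-C are unnecessary in this regime.

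### 9.2 Gaussian Families

*Proof of Corollary 3.2.* Gaussian pairs with shifts $|\nu_{ij}|\le1/\log n$ are $B$-tame for every $B>1$. Their profile is $\Theta(\nu_{ij}^2)$.

Let $\sigma=1/\log n$. The set $S^2$ meets $\mathcal H$ with probability at most $\rho\omega+\rho^2\omega^2=o(1)$, so we may set the shifts on $\mathcal H$ to zero. The remaining profile is entrywise at most $D$. Apply parts 2 and 4 of Theorem 3.1, with $B$ so close to one that $B^{-C_\epsilon}\ge1/2$.

Let $\sigma=\log n$. By rescaling and adding noise, we can reduce each shift to $\min(|\mu_{ij}|,1)/\log n$. Parts 1 and 3 of Theorem 3.1 then cover $k\ge n^{1+\epsilon}/\kappa$ and $k\ge n^{1+\epsilon}/\alpha$.

It remains to treat $k\ge n^{1+\epsilon}/\omega$. Comparing $\max_{e\in\mathcal H}|M_e|$ with $\frac12\log n$ succeeds provided $S^2$ meets $\mathcal H$ w.h.p. To verify this, let $x=\omega/2$. Let $U$ consist of the indices that lie in a diagonal entry of $\mathcal H$ or in more than $x$ of its other entries.

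- If $|U|>x$, then w.h.p. $S$ meets $U$. Also w.h.p., every index of the second kind is joined to $S$ by an entry of $\mathcal H$.
- Otherwise, some number $W>x^2$ of entries of $\mathcal H$ avoid $U$. The number of these that lie in $S^2$ has mean at least $\rho^2W/2$. As in (4), its variance is at most $2\rho^2W+2\rho^3xW=o(\rho^4W^2)$. So it is positive w.h.p. ∎

## 10 Further Questions

- **Recovery from planted clique.** Can Theorem 3.3(4) be extended to all polynomial time estimators by a reduction? Ours needs small total weight, which the complement of $R^-$ need not have.
- **Running time in the hard phase.** We expect the optimal running time to be governed by the smallest $R\subseteq S$ with $d(R)\gtrsim|R|\log n$. Is this correct?
- **Beyond tameness.** Polynomially large likelihood ratios make counts of small subgraphs informative. What replaces $\kappa$ in that regime?
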